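\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Optimality and early decay of the energy signal\\ in Hebbian familiarity memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hebbian network of $N$ neurons can tell about $N^2/2$ stored stimuli from
novel ones by the energy they evoke. We ask whether another read-out, a
nonlinear synapse or the network dynamics could do better. For random patterns
with independent entries, whose mean numbers of active and silent neurons grow
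without bound, we prove that at this load the initial energy is asymptotically
optimal. No decision based on the probe and the pairwise co-activation counts
has a better hit rate at a given false alarm rate. This covers every local
learning rule that ignores the order of the stimuli, followed by any dynamics,
at any temperature and for any time. The best capacity by the signal-to-noise
criterion is about $0.512N^2$. The bound on the hit rate fails if the mean
number of active neurons is constant. We also solve the first asynchronous
update of the network, for unbiased patterns and no self-connections. At fixed
temperature the initial slope has capacity $N^2/(3-2/\pi)$. After one time unit
the capacity of the energy is about $0.025N^2$, whereas that of the number of
flipped neurons is about $0.24N^2$.

Abbreviations: SNR, signal-to-noise ratio; FamE, energy discriminator; FamS,
slope discriminator.
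\end{abstract}

\section*{Introduction}

People often know that they have seen something before although they can
retrieve nothing else about it. Psychologists separate this feeling of
familiarity from recollection \citep{yonelinas}, and a single viewing is enough
for thousands of pictures to be recognized later \citep{standing}.

Network models account for the large capacity. The energy of a Hopfield network
\citep{hopfield} is lower for a stored pattern than for a novel one, and the
difference can be detected until the number $M$ of patterns is comparable to
the number of synapses \citep{bogacz01,bogacz03}. \citet{cortes} compared this
discriminator, FamE, with the slope of the energy, FamS. At the moment of
presentation they obtained a capacity of $N^2/2$ for FamE and, by a mean field
argument, nearly the same for FamS.\footnote{We compare throughout with the
formulas of the arXiv version. The later journal version also ranks the slope
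below the energy.} Their theory did not describe the network one time unit
later, and they left that case open.

Energy and slope are just two of many possible signals, so one would like to
know how much capacity they leave unused. The closest result is that of
\citet{greve}. With the energy as read-out, they showed that the covariance
rule has the best SNR among local \emph{linear} rules in large networks. This
leaves open other read-outs, and also nonlinear rules, such as the clipped
synapses that \citet{sacramento} studied for sparse patterns.

The same question arises in data privacy, where one asks whether a record
contributed to a published statistic. There $n$ averages over $M$ records give
a discriminability of $\sqrt{n/M}$. This was derived for independent attributes
by \citet{sankararaman}, and as an approximation for graphical models by
\citet{murakonda}. Hebbian synapses, however, cannot be treated as independent
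at the relevant load. Even for Gaussian patterns, the weight matrix is close in
total variation to one with independent entries only when $M\gg N^3$
\citep{bubeck,jiang}. For binary patterns, the recent local limit estimate of
\citet{davis} likewise concerns the cubic regime.

In this paper we work directly at $M$ of order $N^2$. We first prove that the
energy contains asymptotically all the evidence about familiarity that is
present in the pairwise counts of independent random patterns
(Theorem~\ref{opt}). This holds however sparse the patterns are, provided the
mean number of active neurons diverges, and that condition cannot be dropped.
We then calculate how far below this limit the dynamical discriminators fall
during the first time unit, for unbiased patterns and no self-connections
(Theorem~\ref{sweep}). Both theorems give exact expressions for their
constants. The decimal values we quote come from numerical quadrature of those
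expressions.

\section*{Familiarity discriminators}

The network learns $M$ patterns $\mathbf{x}^\rho\in\{-1,1\}^N$. All entries are
independent and equal $+1$ with probability $p\le 1/2$, which may depend on $N$.
(The case $p>1/2$ follows by exchanging the two states.) The probe $\mathbf{x}$
is either \emph{old}, say $\mathbf{x}=\mathbf{x}^1$, or \emph{new}, that is, an
independent pattern with the same distribution. With
$A_i^\rho=(1+x_i^\rho)/2$, the co-activation counts are
\begin{equation}
C_{ij}=\sum_{\rho=1}^M A_i^\rho A_j^\rho ,\qquad 1\le i,j\le N .
\end{equation}

A \emph{discriminator} is any real function of the matrix $\bC$, the probe, and
independent random noise. The counts $C_{ii},C_{jj},C_{ij}$ determine how often
each of the four joint states of neurons $i$ and $j$ occurred. They therefore
determine the weight $w_{ij}$ under every local rule that ignores the order of
the stimuli, linear or not. Anything computed from such weights and the probe
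is a discriminator, including any function of a whole network trajectory.

As in \citet{cortes}, the storage capacity $M_{\max}$ is the largest $M$ for
which
\begin{equation}
\SNR=\frac{|\mu_{\rm old}-\mu_{\rm new}|}
{\sqrt{\frac12\sigma^2_{\rm old}+\frac12\sigma^2_{\rm new}}}\ \ge 1 .
\end{equation}
The means and variances are taken over patterns, probe and noise.

Write $v=p(1-p)$ and $N_s=N(N-1)/2$. Let $z_i^\rho=(A_i^\rho-p)/\sqrt v$ be the
standardized patterns, and $z_i$ the standardized probe. The covariance rule
and its initial energy are
\begin{equation}\label{hebb}
w_{ij}=\frac1N\sum_\rho z_i^\rho z_j^\rho\quad(i\ne j),\qquad w_{ii}=0,\qquad
E(0)=-\sum_{ij}w_{ij}z_iz_j .
\end{equation}
For $p=1/2$ these are the Hebbian rule and FamE. We normalize the energy as
\begin{equation}\label{Z}
Z=-\frac{N E(0)}{2\sqrt{MN_s}}
=\frac1{\sqrt{MN_s}}\sum_\rho\sum_{i<j}z_iz_jz_i^\rho z_j^\rho .
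\end{equation}
Throughout, $G$ is a standard Gaussian variable, with density $\phi$ and
distribution function $\Phi$. Entropies $H$ are in nats, and limits are taken
as $N\to\infty$.

\section*{Maximum storage capacity of any discriminator}

\begin{theorem}\label{opt}
Assume $Np\to\infty$. In (a) and (b), let $M/N^2\to\kappa\in(0,\infty)$ and put
$d=1/\sqrt{2\kappa}$.
\begin{itemize}
\item[(a)] $Z$ converges in law to $G$ for new probes and to $G+d$ for old
ones. Let $\Lambda$ be the likelihood ratio, old against new, of the pair
$(\bC,\mathbf{x})$. Then for new probes
$\Lambda-\exp(dZ-d^2/2)\to0$ in probability.
\item[(b)] If a $0/1$ discriminator has a false alarm rate tending to
$\alpha\in(0,1)$, its hit rate is at most
$\Phi(\Phi^{-1}(\alpha)+d)+o(1)$. A threshold on the energy attains this bound.
\item[(c)] The largest capacity of any discriminator is $(\kappa_*+o(1))N^2$,
where
\begin{equation}\label{kstar}
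\kappa_*=\frac1{8s_*}\approx0.512,\qquad
\Ex\tanh^2(s_*+\sqrt{s_*}\,G)=\frac15 .
\end{equation}
It is attained by a sigmoid function of the energy.
\end{itemize}
\end{theorem}

The proof does not require the distribution of $\bC$, only its entropy to
within $o(N^2)$. From the entropy we bound the information that $\bC$ holds
about one stimulus. We then show that the energy alone already accounts for all
of it.

\subsection*{Entropy of the counts}

We use two facts that are reviewed by \citet{pitman}. First, a hypergeometric
variable has the law of a sum of independent Bernoulli variables. Second, any
such sum $Y$, with mean $\mu$ and variance $s^2$, satisfies
\begin{equation}\label{llt}
\sup_{k\in\mathbb Z}\bigl|s\Pr(Y=k)-\phi((k-\mu)/s)\bigr|=O(1/s),
\end{equation}
with an absolute constant. The comparison with a second copy of a row, used
below, is an idea from coin weighing \citep{erdos}.

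\begin{lemma}\label{ent}
If $Np\to\infty$ and $M/N^2\to\kappa\in(0,\infty)$, then
$H(\bC)=\frac12N_s\ln(2\pi eMv^2)+o(N^2)$.
\end{lemma}

\begin{proof}
Put $\lambda=v\sqrt M$. This is of order $Np$, so it tends to infinity.

\emph{Upper bound.} The diagonal has entropy at most $N\ln(M+1)$. Given the
diagonal, $C_{ij}$ differs by a constant from
$\sum_\rho(A_i^\rho-p)(A_j^\rho-p)$, which has variance $\lambda^2$. An integer
variable of variance $s^2$ has entropy at most $\frac12\ln(2\pi e(s^2+1/12))$.
Subadditivity and Jensen's inequality give the bound.

\emph{Lower bound.} Let $A_i\in\{0,1\}^M$ be the history of neuron $i$. By the
chain rule, and since conditioning reduces entropy,
\[
H(\bC)\ge\sum_iH_i,\qquad
H_i=H\bigl((C_{ji})_{j<i}\mid A_1,\dots,A_{i-1},C_{ii}\bigr).
\]
Fix $i$, and let $A'$ be a fresh uniform vector with $C_{ii}$ ones. Then
$H_i=-\Ex\ln\Pi$, where $\Pi$ is the probability over $A'$ that
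$A_j\cdot A'=C_{ji}$ for all $j<i$. Now condition only on $A_i$ and on the
numbers $C_{jj},C_{ji}$ for $j<i$. The rows $A_j$ remain independent, so
Jensen's inequality gives
\begin{equation}\label{jensen}
H_i\ge-\Ex\ln\Ex_{A'}\prod_{j<i}\pi_j,\qquad
\pi_j=\Pr(A_j\cdot A'=C_{ji}\mid A_i,A',C_{jj},C_{ji}).
\end{equation}

Write $\hat p=C_{ii}/M$ and
\[
\Delta_j=C_{ji}-\hat pC_{jj}=\sum_\rho(A_j^\rho-p)(A_i^\rho-\hat p).
\]
Given $A_i$, this is a sum of bounded independent centered terms with variance
$Mv\hat p(1-\hat p)$. Hence $\Delta_j/\lambda\to G$ in law.

Fix a small $\delta>0$. Call $j$ \emph{good} if both $C_{ii}$ and $C_{jj}$ are
within a factor $1\pm\delta$ of $Mp$, and $|\Delta_j|\le\lambda^{3/2}$. By
Chebyshev's inequality, $j$ is good with probability $1-O(1/\lambda)$. For good
$j$ we have $C_{ji}=Mp^2(1+O(\delta))$.

The fraction of ones of $A'$ inside the support of $A_i$ can be written as
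$q_1=\hat p+\varrho(1-\hat p)$, which defines $\varrho$. The fraction outside
the support is then $q_0=\hat p(1-\varrho)$. Under the conditioning in
(\ref{jensen}), $A_j$ has $C_{ji}$ uniformly placed ones inside the support and
$C_{jj}-C_{ji}$ outside. Thus $A_j\cdot A'$ is a sum of two independent
hypergeometric variables, with total mean $\hat pC_{jj}+\varrho\Delta_j$. If
$j$ is good and $|\varrho|\le\delta$, their variances are
\begin{align*}
C_{ji}\,\frac{C_{ii}-C_{ji}}{C_{ii}-1}\,q_1(1-q_1)&=\lambda^2(p+O(\delta)),\\
(C_{jj}-C_{ji})\,\frac{M-C_{ii}-C_{jj}+C_{ji}}{M-C_{ii}-1}\,q_0(1-q_0)
&=\lambda^2(1-p+O(\delta)).
\end{align*}
The target $C_{ji}$ exceeds the mean by $(1-\varrho)\Delta_j$. By (\ref{llt})
there is an absolute constant $c_1$ such that, for large $N$,
\[
\pi_j\le\frac{\phi(\Delta_j/\lambda)+c_1\delta}{\lambda}.
\]
For the other $j$ we use $\pi_j\le1$.

It remains to treat $|\varrho|>\delta$. If $C_{ii}$ is within a factor
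$1\pm\delta$ of $Mp$, Hoeffding's inequality for sampling without replacement
gives $\Pr_{A'}(|\varrho|>\delta)\le2\exp(-\delta^2Mp/8)$. Since $Mp$ is of
order $N\lambda$, this is smaller than $(c_1\delta/\lambda)^N$ for large $N$.
If $C_{ii}$ is not in that range, no $j$ is good. In both cases
\[
\Ex_{A'}\prod_{j<i}\pi_j\le
2\prod_{j<i,\ j\ {\rm good}}\frac{\phi(\Delta_j/\lambda)+c_1\delta}{\lambda}.
\]
The function $\ln(\phi+c_1\delta)$ is bounded and continuous, and
$(\ln\lambda)/\lambda\to0$. Therefore, uniformly in $i$,
\[
H_i\ge(i-1)\bigl[\ln\lambda-\Ex\ln(\phi(G)+c_1\delta)-o(1)\bigr]-\ln2 .
\]
Sum over $i$ and let $\delta\to0$. By monotone convergence,
$-\Ex\ln(\phi(G)+c_1\delta)$ tends to $\frac12\ln(2\pi e)$.
\end{proof}

\subsection*{Information about one stimulus}

Let $P$ and $Q$ be the laws of $(\bC,\mathbf{x})$ for old and new probes, and
write $\bC_M$ to show the number of patterns. Since $Q$ is the product of the
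marginals of $P$, their relative entropy is a mutual information:
\[
\KL(P\|Q)=I(\mathbf{x}^1;\bC_M)=H(\bC_M)-H(\bC_{M-1}).
\]
Adding an independent pattern cannot increase the information about
$\mathbf{x}^1$, so these entropy increments are nonincreasing in $M$. This is a
classical property of random walks \citep{kaimanovich}. With
$M_0=\lfloor(1-\epsilon)M\rfloor$, Lemma~\ref{ent} gives
\[
\KL(P\|Q)\le\frac{H(\bC_M)-H(\bC_{M_0})}{M-M_0}
\longrightarrow\frac1{4\kappa}\cdot\frac{-\ln(1-\epsilon)}{\epsilon}.
\]
Letting $\epsilon\to0$, we obtain
\begin{equation}\label{kl}
\limsup\KL(P\|Q)\le d^2/2 .
\end{equation}

\subsection*{Distribution of the energy}

Let $Y_\rho=\sum_{i<j}z_iz_jz_i^\rho z_j^\rho$ be the terms of (\ref{Z}). Given
the probe, the terms belonging to other patterns are independent and centered,
with variance $\sum_{i<j}z_i^2z_j^2$. We have
$\Ex|z_i|^k\le v^{1-k/2}$ for $k\ge2$. In particular
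$\Var\sum_iz_i^2\le\Ex\sum_iz_i^4\le N/v=o(N^2)$, and so
$\sum_{i<j}z_i^2z_j^2/N_s\to1$ in probability.

Consider a nonzero term in the expansion of $\Ex Y_\rho^4$. Every index occurs
in it at least twice, so it has $\ell\in\{2,3,4\}$ distinct indices, and its
size is at most $v^{2\ell-8}$. Hence
\[
\Ex Y_\rho^4=O(N^4+N^3v^{-2}+N^2v^{-4})=o(MN_s^2).
\]
This is Lyapunov's condition, which therefore holds in probability given the
probe. The other patterns thus contribute $G$ to $Z$ in the limit. An old probe
also contributes its own term, $\sum_{i<j}z_i^2z_j^2/\sqrt{MN_s}\to d$. This
proves the first statement in (a).

\subsection*{Optimality of the energy}

The relative entropy of $G+d$ with respect to $G$ is $d^2/2$, so the energy
exhausts the bound (\ref{kl}). To use this, let $Z_k$ be $Z$ clipped to
$[-k,k]$, and let $Q_k$ have density $e^{dZ_k}/\Ex_Qe^{dZ_k}$ with respect to
$Q$. Then
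\[
\KL(P\|Q_k)=\KL(P\|Q)-d\,\Ex_PZ_k+\ln\Ex_Qe^{dZ_k}.
\]
Let $N\to\infty$ and then $k\to\infty$. The upper limit of the right side is at
most $d^2/2-d^2+d^2/2=0$. By Pinsker's inequality,
$\Ex_Q|\Lambda-e^{dZ_k}/\Ex_Qe^{dZ_k}|\to0$ in the same double limit. Also
$Q(Z\ne Z_k)\to0$ and $\Ex_Qe^{dZ_k}\to e^{d^2/2}$. This completes (a).

For (b), any $0/1$ discriminator $D$ and any $k>0$ satisfy
\[
\Ex_PD-k\,\Ex_QD\le\Ex_Q(\Lambda-k)_+=1-\Ex_Q\min(\Lambda,k).
\]
By (a), the right side converges to its value for
$\Lambda=e^{dG-d^2/2}$. Choose $\ln k=-d\,\Phi^{-1}(\alpha)-d^2/2$. That value
is then $\Phi(\Phi^{-1}(\alpha)+d)-k\alpha$, which gives the bound. The test
$Z>-\Phi^{-1}(\alpha)$ attains it.

For (c), let the label $\ell=\pm1$ mark old and new probes, each with
probability $1/2$. The squared correlation of a discriminator with $\ell$ is
$\SNR^2/(\SNR^2+4)$, so $\SNR\ge1$ means a squared correlation of at least
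$1/5$. The correlation is maximized by
$\Ex[\ell\mid\bC,\mathbf{x}]=(\Lambda-1)/(\Lambda+1)$. Its maximal square is
\[
1-\Ex_Q\frac{2\Lambda}{1+\Lambda}\longrightarrow
\Ex\tanh^2(s+\sqrt s\,G),\qquad s=\frac{d^2}4=\frac1{8\kappa}.
\]
The discriminator $\tanh(dZ/2-d^2/4)$ achieves the same limit. This limit is
one minus the minimum mean square error of a binary signal in Gaussian noise,
and it increases strictly from $0$ to $1$ with $s$. Finally, the best SNR is
nonincreasing in $M$, because a discriminator can add independent patterns to
$\bC$ itself. Equation (\ref{kstar}) follows, and Theorem~\ref{opt} is proved.
\qed

\subsection*{Very sparse patterns}

The condition $Np\to\infty$ is needed. Suppose that $Np\to k\in(0,\infty)$, and
answer ``old'' exactly when $C_{ij}\ge1$ for every pair of active neurons in
the probe. This test uses clipped synapses, as in \citet{sacramento}, and its
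hit rate is $1$. A new probe has exactly two active neurons with probability
tending to $k^2e^{-k}/2$. Those two have never been active together with
probability tending to $e^{-\kappa k^2}$. The false alarm rate therefore stays
away from $1$, and the bound in (b) fails for every finite $d$.

\section*{Dynamics during the first time unit}

We now take $p=1/2$ and the weights (\ref{hebb}). The network starts at
$\mathbf{s}(0)=\mathbf{x}$. In one time unit every neuron is updated once, in
an order independent of the patterns, which we may take to be $1,\dots,N$.
Neuron $i$ receives the current $h_i=\sum_jw_{ij}s_j$ and takes the value $+1$
with probability $1/(1+e^{-2h_i/T})$. At $T=0$ a zero current leaves it
unchanged. The energy and the initial slope of \citet{cortes} are
\begin{equation}\label{ES}
E(t)=-\sum_{ij}w_{ij}s_i(t)s_j(t),\qquad
S(0)=2\sum_ih_i\,[s_i-\tanh(h_i/T)]\Big|_{\mathbf{s}=\mathbf{x}} .
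\end{equation}

Their formulas include a self-connection $w_{ii}=M/N$. It makes no difference
to Theorem~\ref{opt}, but at loads of order $N^2$ it freezes the network. With
it, Hoeffding's inequality shows that every neuron agrees in sign with its
current, except with probability $Ne^{-M/2N}$. At $T=0$ the slope is then zero
with probability tending to one for both kinds of probe, and its SNR tends to
zero. This is why we set $w_{ii}=0$.

It is convenient to measure everything relative to the probe. Put
\[
\gamma=\sqrt{N/M},\qquad J_{ij}=\gamma x_ix_jw_{ij},\qquad
y_i=\gamma x_ih_i,\qquad \sigma_i=x_is_i(1),
\]
where $h_i$ is the current at the moment neuron $i$ is updated. Then
$\sigma_i=1$ exactly when $y_i+\gamma T\eta_i\ge0$, where the $\eta_i$ are
independent with distribution function $1/(1+e^{-2\eta})$. The effective
temperature is thus $\tau=\lim\gamma T$, and \emph{every fixed $T$ corresponds
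to $\tau=0$}. To include $S(0)$, we also allow a \emph{clamped} sweep, in which
the currents are measured but all $\sigma_i=1$. We study discriminators of the
form
\begin{equation}\label{D}
D=c\sum_{i<j}J_{ij}+\sum_if(y_i,\sigma_i),
\end{equation}
where $c$ is a constant and $f$ is Lipschitz in $y$. The function $f$ may
depend on $N$, provided it converges pointwise with bounded Lipschitz constant.

The result is expressed through a single neuron with Gaussian input. For input
$y=a+G$, let $\sigma$ be the output at temperature $\tau$ (or $\sigma=1$ if
clamped), and put $m(a)=\Ex\sigma$ and $F(a)=\Ex f(y,\sigma)$. Let $u\in[0,1]$
be the fraction of neurons already updated, and define
\begin{equation}\label{ode}
a'=m'(a),\quad a(0)=0;\qquad
\psi'=-F'(a)-m''(a)\psi,\quad\psi(1)=0;\qquad\chi=\frac{\psi}{1-u}.
\end{equation}
All three functions are smooth on $[0,1]$. Take independent Gaussians
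$R\sim\mathcal N[0,1-u]$ and $L\sim\mathcal N[a(u),u]$. They represent the input
from the neurons that are still waiting and from those already updated. With
$y=R+L$ and its output $\sigma$, set
\begin{gather}
X=\sigma R-L+a(u),\qquad K=cR+f(y,\sigma)+\chi(u)X,\label{K}\\
\cG=\int_0^1\Cov(K,R)\,du,\qquad\cV=\int_0^1\Var K\,du .
\end{gather}
The term $\chi X$ accounts for the effect of one update on all later ones.

\begin{theorem}\label{sweep}
Let $p=1/2$, $w_{ii}=0$, $M/N^2\to\kappa\in(0,\infty)$ and
$\gamma T\to\tau\in[0,\infty)$. For the discriminator (\ref{D}),
\[
\mu_{\rm old}-\mu_{\rm new}=\gamma N(\cG+o(1)),\qquad
\sigma^2_{\rm old},\ \sigma^2_{\rm new}=N(\cV+o(1)).
\]
In particular, if $T$ is fixed and $\cG\ne0$, its capacity is
$M_{\max}=(\cG^2/\cV+o(1))N^2$.
\end{theorem}

The proof is in the appendix. Gaussian integration by parts gives
$\Cov(f,R)=(1-u)F'$ and $\Cov(X,R)=(1-u)m+(1-u)^2m''$, with $m$, $F$ and their
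derivatives evaluated at $a(u)$. Consequently
\begin{equation}\label{omega}
\Cov(K,R)=(1-u)\omega,\qquad\omega=c+\chi m-\psi',\qquad
\cG=\frac c2+\psi(0)+\int_0^1\psi\,(m-1)\,du .
\end{equation}

\subsection*{Storage capacity of FamS at $t=0$}

By (\ref{ES}), $S(0)$ is a multiple of (\ref{D}) for the clamped sweep, with
$c=0$ and $f=y-y\tanh(y/\gamma T)$. Here $m=1$, $a=0$, $F'(0)=1$ and $\chi=1$,
so $K=2R-y\tanh(y/\tau)$. The second term is even, and hence uncorrelated with
$R$. Therefore $\cG=1$ and $\cV=2+\Var[G\tanh(G/\tau)]$. For fixed $T$ the last
variance is $\Var|G|=1-2/\pi$, which gives
\begin{equation}
M_{\max}[\mathrm{FamS},t=0]=\frac{(1+o(1))N^2}{3-2/\pi}\approx0.42N^2 .
\end{equation}
The slope thus has about $85\%$ of the capacity of the energy, whereas the mean
field ratio tends to one. Its SNR does approach that of the energy as
$\tau\to\infty$, but this needs temperatures large compared with $\sqrt N$.

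\subsection*{Storage capacities at $t=1$}

For fixed $T$ we have $m=2\Phi-1$, and (\ref{ode}) is solved by
\[
\int_0^{a(u)}e^{z^2/2}\,dz=u\sqrt{2/\pi},\qquad
\psi(u)=\frac{F(a(1))-F(a(u))}{2\phi(a(u))},
\]
with $a(1)\approx0.728$. Up to constant factors, the energy $E(1)$ corresponds
to $c=1$ and $f=(\sigma-1)y$. The difference $E(1)-E(0)$ corresponds to $c=0$
and the same $f$. The number of flipped neurons, a version of the readjustment
rate suggested by \citet{hopfield}, has $c=0$ and $f=(1-\sigma)/2$.

All the moments needed are elementary. Write $q=\Phi(-a)$, $\phi=\phi(a)$ and
$\bar u=1-u$. Then $\Ex X=2\bar u\phi$ and $\Ex X^2=1+4u\bar u\,a\phi$, and
\[
\begin{array}{llll}
f=(\sigma-1)y:&F=2(\phi-aq),&\Ex f^2=4[(1+a^2)q-a\phi],&\Ex fX=2q,\\[2pt]
f=(1-\sigma)/2:&F=q,&\Ex f^2=q,&\Ex fX=\phi .
\end{array}
\]

We check without numerics that $\cG\ne0$. In both cases with $c=0$ we have
$F'<0$, $\chi<0$ and $m+\bar um''\ge2\Phi(a)-1-2a\phi\ge0$, so $\cG<0$. For
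$E(1)$, let $g$ solve $g'=m''g+m-1$ with $g(0)=1$. Integrating $(\psi g)'$
turns (\ref{omega}) into $\cG=\frac12+\int_0^1F'g\,du$. In this case $F'=m-1$,
so $F'g=(g^2/2)'-m''g^2$ and
\[
\cG=\tfrac12g(1)^2+2\int_0^1a\phi(a)g^2\,du>0 .
\]
All three capacities are therefore of order $N^2$. Evaluating the integrals
gives the following values at any fixed temperature.

\begin{center}
\begin{tabular}{lccc}
\hline
Discriminator&$\cG$&$\cV$&$\lim M_{\max}/N^2$\\
\hline
Best possible (Theorem~\ref{opt})&&&$0.512$\\
FamE, $t=0$&$1/2$&$1/2$&$1/2$\\
FamS, $t=0$&$1$&$3-2/\pi$&$0.42$\\
$E(1)-E(0)$&$-0.426$&$0.571$&$0.32$\\
Number of flips up to $t=1$&$-0.206$&$0.179$&$0.24$\\
FamE, $t=1$&$0.074$&$0.219$&$0.025$\\
\hline
\end{tabular}
\end{center}

\section*{Discussion}

For memories that keep only pairwise counts of independent random patterns, and
whose mean number of active neurons diverges, the capacity $N^2/2$ is
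essentially final. By the SNR criterion it can be raised by between $2\%$ and
$3\%$ and no further. Even that gain comes from a monotone transformation of
the energy, so it improves no decision. The optimality of the covariance rule
found by \citet{greve} thus extends to nonlinear rules and arbitrary read-outs.

The dynamics cannot add evidence, and the energy loses it quickly. In one time
unit FamE gives up about $95\%$ of its capacity, which quantifies at high load
the rapid decay that \citet{cortes} saw in simulations. The number of flips in
the same period has nearly ten times the capacity of $E(1)$. It can also be
measured from neural activity alone, without access to synaptic currents.

Theorem~\ref{opt} does not cover rules that depend on the order of the stimuli,
such as those with forgetting or error correction, nor correlated patterns.
Beyond $t=1$ it still gives an upper bound, but we have not determined the
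capacity of FamE there.

\subsection*{Appendix: Proof of Theorem~\ref{sweep}}

We reveal the neurons one at a time, conditionally on the initial overlaps.
This allows the usual decomposition into a differential equation and a
martingale \citep{kurtz}.

For random variables, $O(\cdot)$ below is a bound in $L^k$ for each fixed $k$,
uniform in $i$. We use the functions $m,F,a,\psi,\chi,\omega$ that belong to the
actual values of $\gamma T$ and $f$ at size $N$. Since $m$ and $F$ are Gaussian
convolutions, their derivatives of each order are uniformly bounded and
converge locally uniformly. The associated $\cG$ and $\cV$ therefore converge
to those in the theorem. By ``const'' we mean a nonrandom number that is the
same for old and new probes.

\paragraph{An exact recursion.}
Let $\theta=1$ for an old probe and $\theta=0$ for a new one. There are
$M'=M-\theta$ patterns independent of the probe. For these, put
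$\xi_i^\rho=x_ix_i^\rho$. The vectors $\xi_i\in\{-1,1\}^{M'}$ are independent
and uniform, and $J_{ij}=\xi_i\cdot\xi_j/\sqrt{NM}+\theta\gamma/N$. At step $i$
write $n=N-i+1$ and $u_i=1-n/N$, and define
\[
U_i=\sum_{j\ge i}\xi_j,\quad B_i=\sum_{j<i}\sigma_j\xi_j,\quad V_i=U_i+B_i,\quad
R_i=\frac{\xi_i\cdot U_i-M'}{\sqrt{NM}},\quad
L_i=\frac{\xi_i\cdot B_i}{\sqrt{NM}} .
\]
Then $y_i=R_i+L_i+\theta\gamma b_i$, where
$b_i=(n-1+\sum_{j<i}\sigma_j)/N$.

Let $\cF_i$ be generated by $U_1$ and by $\xi_j,\eta_j$ for $j<i$. It
determines $U_i$ and $B_i$. Given $\cF_i$, the vectors $\xi_i,\dots,\xi_N$ are
uniform subject to having sum $U_i$. So the coordinates $\xi_i^\rho$ are
conditionally independent, with means $U_i^\rho/n$, and
\[
r_i:=\Ex[R_i|\cF_i]=\frac{|U_i|^2-nM'}{n\sqrt{NM}},\qquad
a_i:=\Ex[L_i|\cF_i]=\frac{U_i\cdot B_i}{n\sqrt{NM}} .
\]
Put also $X_i=\sigma_iR_i-L_i+a_i$ and $e_i=(|V_i|^2-NM')/(N\sqrt{NM})$. Then
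$a_1=0$ and $e_1=r_1$. Expanding the inner products gives, for $i<N$,
\begin{equation}\label{rec}
a_{i+1}=a_i+\frac{X_i}{n-1},\qquad r_{i+1}=\frac{nr_i-2R_i}{n-1},\qquad
e_{i+1}=e_i+\frac{2(\sigma_i-1)(R_i+L_i)}N .
\end{equation}

\paragraph{Rough bounds.}
The following statements hold outside an event whose probability is smaller
than any power of $N$.
\begin{itemize}
\item[(i)] $|U_i^\rho|\le\sqrt n\ln N$ for all $i$ and $\rho$.
\item[(ii)] Every vector $\sum_j\epsilon_j\xi_j$ with
$\epsilon\in\{-1,0,1\}^N$ has squared length at most $2NM$.
\item[(iii)] Every such vector has at most $N^{3/4}$ coordinates larger than
$N^{2/3}$ in absolute value.
\end{itemize}
Statement (i) is Hoeffding's inequality. For a fixed $\epsilon$, (ii) fails
with probability $e^{-\Omega(M)}$ by Bernstein's inequality, and (iii) fails
with probability at most $(2Me^{-N^{1/3}/2})^{N^{3/4}}$. Both bounds survive a
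union over the $3^N$ choices of $\epsilon$. The variables in (\ref{rec}) are
polynomially bounded, so the exceptional event is negligible in every $L^k$.

The variable $\sqrt{NM}R_i$ is a sum of $(n-1)M'$ independent signs, and
$|U_i|^2-nM'$ is a sum of $M'$ independent centered terms of size $O(n)$. Hence
$R_i=O(\sqrt{n/N})$ and $r_i=O(N^{-1/2})$. By (ii), the martingale differences
$L_i-a_i$ are $O(1)$. Sum the first recursion in (\ref{rec}), using the
triangle inequality for the terms $\sigma_iR_i$ and Burkholder's inequality for
the terms $L_i-a_i$. This gives $a_i=O(1)$. It follows that $y_i$, $X_i$ and
$e_i$ are $O(1)$ too.

\paragraph{One update.}
Given $\cF_i$, the input $y_i$ has mean $\bar y_i=a_i+r_i+\theta\gamma b_i$.
The conditional variance of $\xi_i^\rho$ is $1-(U_i^\rho/n)^2$. By (i) and
(ii), up to errors $O(\ln^2N/n)$,
\begin{equation}\label{cov}
\Var(y_i|\cF_i)=1+\gamma e_i,\qquad
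\Cov(y_i,R_i|\cF_i)=\frac nN(1+\gamma a_i),\qquad
\Var(R_i|\cF_i)=\frac nN .
\end{equation}
The centered pair $(y_i,R_i)$ is a sum of $M'$ conditionally independent
vectors. By (ii) and (iii), the sum of their third absolute moments is
\[
O\bigl((N^{2/3}NM+N^{3/4}N^3)/(NM)^{3/2}\bigr)=O(N^{-3/4}).
\]

We apply the Berry--Esseen theorem of \citet{bentkus}. For a sum of independent
centered vectors in $\mathbb R^2$ with identity covariance, it bounds the error
of the Gaussian approximation on convex sets by an absolute constant times the
sum of the third absolute moments. To keep the covariance nondegenerate, add an
independent standard Gaussian to $R_i$, split into arbitrarily small summands.
This does not change $\Ex[\sigma_iR_i|\cF_i]$. The covariance is then uniformly
nondegenerate when $n\ge\ln^3N$ and $|\gamma e_i|\le1/4$. The latter condition
fails with probability smaller than any power of $N$, because $e_i=O(1)$.

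Fix $\eta_i$. The expectations of $f(y_i,\sigma_i)$ and $\sigma_iR_i$ are
integrals of probabilities of half-planes and quadrants. By (ii) the centered
variables have sub-Gaussian tails, so these integrals can be cut off at
distance $\ln N$ from the mean. Replacing the pair by a Gaussian pair therefore
costs $O(N^{-3/4}\ln N)$. Now average over $\eta_i$ and expand in the variance,
using (\ref{cov}) and the heat equation. With
$\varepsilon_i=N^{-2/3}+\ln^3N/n$, we obtain
\begin{align}
\Ex[f(y_i,\sigma_i)|\cF_i]&=F(\bar y_i)+\tfrac12\gamma e_iF''(\bar y_i)
+O(\varepsilon_i),\label{Ef}\\
\Ex[X_i|\cF_i]&=r_im(\bar y_i)+\frac nN\Bigl[(1+\gamma a_i)m'(\bar y_i)
+\tfrac12\gamma e_im'''(\bar y_i)\Bigr]+O(\varepsilon_i).\label{EX}
\end{align}
For $n<\ln^3N$ these equations hold trivially, since then $\varepsilon_i>1$.

\paragraph{Concentration.}
By (\ref{EX}), the conditional mean of $a_{i+1}-a_i$ is
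$m'(a_i)/N+O((N^{-1/2}+\varepsilon_i)/n)$. The martingale part of $a_i$ is
$O(n^{-1/2})$ by Burkholder's inequality. Gronwall's inequality in $L^k$ gives
\[
\delta_i:=a_i-a(u_i)=O(\ln^3N/\sqrt n).
\]
Next apply (\ref{Ef}) to the functions $\sigma$ and $(\sigma-1)y$, and sum over
the steps. This shows that $b_i$ and $e_i$ are within $O(\ln^3N/\sqrt N)$ of
nonrandom functions $b(u_i)$ and $e(u_i)$ that do not depend on $\theta$. Here
$b(0)=1$ and $b'=m(a)-1$.

\paragraph{Removing the feedback.}
The quantity $N\psi(u_i)\delta_i$ is zero at $i=1$ and $O(1)$ at $i=N$. Sum its
increments, using (\ref{rec}) and $N\psi(u_{i+1})=(n-1)\chi(u_{i+1})$. The
result is
\[
\sum_i\bigl[\chi(u_i)X_i+\psi'(u_i)\delta_i\bigr]=\mathrm{const}+O(1).
\]
Put $K_i=cR_i+f(y_i,\sigma_i)+\chi(u_i)X_i$. Since
$\sum_{i<j}J_{ij}=\sum_iR_i+\theta\gamma(N-1)/2$, it follows that
\begin{equation}\label{D2}
D=\mathrm{const}+\tfrac12c\,\theta\gamma N
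+\sum_i\bigl[K_i+\psi'(u_i)\delta_i\bigr]+O(1).
\end{equation}
Expand (\ref{Ef}) and (\ref{EX}) around $a(u_i)$, and use
$F'+\psi m''=-\psi'$. This gives
\[
\Ex[K_i|\cF_i]=\mathrm{const}-\psi'(u_i)\bigl[\delta_i+\theta\gamma b(u_i)\bigr]
+\omega(u_i)r_i+O(N^{-2/3}+\ln^6N/n).
\]
The terms in $\delta_i$ cancel in (\ref{D2}). Moreover
$c/2-\int_0^1\psi'b\,du=\cG$, by (\ref{omega}) and an integration by parts. Let
$\zeta_i$ be $K_i-\omega(u_i)R_i$ minus its conditional mean given $\cF_i$.
Then
\begin{equation}\label{final}
D=\mathrm{const}+\theta\gamma N\cG+\sum_i\omega(u_i)R_i+\sum_i\zeta_i+O(N^{1/3}).
\end{equation}
Both sums have mean zero, and $\gamma N$ is of order $\sqrt N$. This proves the
formula for $\mu_{\rm old}-\mu_{\rm new}$.

\paragraph{The variance.}
The $R_i$ are uncorrelated, since they involve disjoint sets of the orthogonal
products $\xi_i^\rho\xi_j^\rho$. The first sum in (\ref{final}) therefore has
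variance $N\int_0^1(1-u)\omega^2du+o(N)$.

When $u_i\to u\in(0,1)$, the conditional law of $(R_i,L_i)$ converges in
probability to that of $(R,L)$ in (\ref{K}), by (\ref{cov}) and the third moment
bound. The function $K$ is almost everywhere continuous, and all moments are
bounded. So the martingale $\sum_i\zeta_i$ has variance
$N\int_0^1\Var(K-\omega R)\,du+o(N)$. For the same reason
$\sum_i|\Ex\,\zeta_iR_i|=o(N)$, because $\Cov(K-\omega R,R)=0$ by
(\ref{omega}).

It remains to bound the covariance of the two sums. For $j<i$ we have
$\Ex\,\zeta_iR_j=0$, and $R_N=0$. For $i<j<N$, exchangeability gives
$\Ex[R_j|\cF_{i+1}]=r_{i+1}(N-j)/(n-2)$. By (\ref{rec}),
\[
\Ex\,\zeta_iR_j=-\frac{2(N-j)}{(n-1)(n-2)}\,\Ex\,\zeta_iR_i .
\]
These coefficients sum to $-1$ over $j$, so the covariance of the two sums is
$o(N)$. Finally, $\Var(K-\omega R)+(1-u)\omega^2=\Var K$. Hence
$\Var D=N(\cV+o(1))$ for both values of $\theta$.

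\paragraph{The capacity.}
The Cauchy--Schwarz inequality gives $\cV\ge2\cG^2$, so $\cV>0$ when
$\cG\ne0$. At fixed $T$ we have shown that
$\SNR\to|\cG|/\sqrt{\kappa\cV}$ along every sequence with
$M/N^2\to\kappa\in(0,\infty)$. Theorem~\ref{opt}(c) excludes $\SNR\ge1$ when
$M/N^2\to\infty$. Therefore $M_{\max}/N^2\to\cG^2/\cV$. \qed

\end{document}
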